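# What a description can tell a uniform learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

In uniform learning, a meta-learner reads a description of a class of recursive functions and must identify each member of that class in the limit. Its success is known to depend heavily on which descriptions are admitted.

This paper determines what a meta-learner can gain from a description when it must accept *all* descriptions of the same class. For both explanatory and behaviourally correct learning, the only usable information is an upper bound on the size of the description. This holds for every family of classes and every description language that can express case distinctions on $\Pi_2$ conditions, including the standard language of recursive cores. Hence finitely many classes are uniformly learnable from all their descriptions only if their union is learnable without any description.

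For recursive cores and explanatory learning, this union criterion extends to all effectively enumerable families, and the intrinsic complexity of the uniform problem is exactly that of the union. For behaviourally correct learning, the extension is false.

*Key words:* inductive inference, uniform learning, intrinsic complexity, recursion theory

## 1 Introduction

In Gold's model [8], a learner sees more and more values of a recursive function and has to settle on a program for it. The union of two learnable classes need not be learnable, see Bārzdiņš [3] and L. and M. Blum [4]. *Uniform learning* offers a remedy: the learner also receives a description of a class containing the target. The model has been studied for functions by Jantke [11] and Zilles [16,17,18], and for languages by Osherson et al. [13] and Baliga et al. [2], among others.

The known results point in opposite directions. With suitably prepared descriptions, one meta-learner handles every learnable class. Yet no meta-learner handles all descriptions of singleton classes, see [11] and [18, Theorems 5 and 6]. This contrast leads Zilles [18] to ask for a criterion telling how hard a uniform learning problem is. She characterises the hardest solvable problems, and shows that splitting a class into pieces can lower its complexity if the pieces are described suitably.

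A prepared description, however, may simply contain a program for a learner. To find out whether *knowledge of the class* helps, one has to require success on every description of it. We call such problems *extensional* and ask:

- Which extensional problems are solvable?
- Can their descriptions overcome the non-learnability of a union?
- What is their intrinsic complexity?

Theorem 12 answers the first question for explanatory ($Ex$) and behaviourally correct ($Bc$) learning. Every meta-learner for an extensional problem can be replaced by one that never sees the description and receives only an upper bound on its size. No assumption is made on the family of classes, and the description language only has to express certain case distinctions. In particular, descriptions are of no help for finitely many classes.

For the standard descriptions, by recursive cores, we also treat the second question for infinite families. An effectively enumerable family is uniformly $Ex$-learnable from all its descriptions iff its union is $Ex$-learnable (Theorem 16). The effectivity assumption is optimal in the arithmetical hierarchy (Theorem 18). For $Bc$-learning, size bounds help even for an effectively enumerable family of singletons (Theorem 19). Finally, for effectively enumerable families, the degree of the uniform problem in the sense of [18] is determined by the degree of the union (Theorem 21).

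The closest earlier result is due to Hoyrup and Rojas [9]. They show that, for semideciding a property of an object, a program is worth exactly as much as the object itself together with a bound on its Kolmogorov complexity. The form of our main statement comes from their work, as does the idea of using self-referential programs that switch between candidates below the bound. Their theorems do not cover our setting, where the described class is not available to the learner at all. Our additional step is to let self-referential descriptions *permute* the candidates, so that each candidate remains represented whatever happens.

Other forms of additional information have also been studied. Freivalds and Wiehagen [7] use bounds on the size of a program for the target, and Baliga and Case [1] use higher order programs for it. Kaufmann and Stephan [12] show that an oracle is useless to a learner that must succeed with every oracle of the same Turing degree.

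## 2 Preliminaries

### 2.1 Notations

For recursion theory see Rogers [15]. We fix an acceptable numbering $\tau$ of the partial-recursive functions and call its indices *programs*. The set of recursive (total) functions is $\mathcal R$. The *index set* of $C\subseteq\mathcal R$ is $\{e\mid\tau_e\in C\}$. We use the recursion theorem with parameters and three further facts:

- a set is $\Sigma_3$ iff it is r.e. in $\emptyset''$;
- totality of programs is $\Pi_2$-complete;
- cofiniteness of r.e. sets is $\Sigma_3$-complete.

Finite tuples are identified with their codes. The length of $\beta$ is $|\beta|$, and $f[t]=(f(0),\dots,f(t))$. Each tuple has a unique form $\alpha0^j$, where $\alpha$ is empty or ends in a non-zero entry. We call $\alpha$ its *stem*. The class of all functions $\alpha0^\infty$ is $C_{\rm zero}$.

The *amalgam* of a finite set of programs runs all of them in parallel on its input and returns the first value found, see Case and Smith [5]. If each of these programs computes a subfunction of $f$, the amalgam computes the union of these subfunctions.

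### 2.2 Learning in the limit

An *inductive inference machine* (IIM) is a recursive function from tuples to programs. A *meta-IIM* $M$ has a number $d$ as an additional input, and $M_d$ is the IIM obtained by fixing $d$. As usual for the following criteria, assuming totality loses no generality.

**Definition 1** (Gold [8], Bārzdiņš [3]) *An IIM $N$ $Bc$-learns $f\in\mathcal R$ iff $\tau_{N(f[t])}=f$ for almost all $t$. It $Ex$-learns $f$ iff, in addition, the sequence $(N(f[t]))_{t\in\mathbb N}$ converges. For $I\in\{Ex,Bc\}$, we write $C\in I$ iff one IIM $I$-learns all members of $C$.*

A partial-recursive function $P$ *predicts* $f$ iff $P(f[t])=f(t+1)$ for almost all $t$.

**Remark 2** (Podnieks [14]) *Predictors and $Bc$-learners can be effectively converted into each other.*

Indeed, $P(\beta):=\tau_{N(\beta)}(|\beta|)$ predicts every function that $N$ $Bc$-learns. Conversely, on input $\beta$, conjecture the function which begins with $\beta$ and is continued by applying $P$ repeatedly.

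## 3 Uniform learning from all descriptions

### 3.1 Definition

**Definition 3** *A description scheme is a sequence $(S_d)_{d\in\mathbb N}$ of subsets of $\mathcal R$. Given a scheme and $I\in\{Ex,Bc\}$, a set $D\subseteq\mathbb N$ belongs to $UniI$ iff there is a meta-IIM $M$ such that $M_d$ $I$-learns $S_d$ for each $d\in D$.*

**Definition 4** *A set $D$ is extensional iff $d\in D$ and $S_{d'}=S_d$ imply $d'\in D$. We write*
$$U(D):=\bigcup_{d\in D}S_d,\qquad U_n(D):=\bigcup_{d\in D,\ d\le n}S_d .$$

Our main theorem needs just one property of the scheme.

**Definition 5** *A scheme admits case distinctions iff there is a recursive function $\operatorname{cond}$ such that, for all $p,a,b$,*
$$S_{\operatorname{cond}(p,a,b)}=\begin{cases}S_a,&\text{if }\tau_p\text{ is total},\\ S_b,&\text{otherwise.}\end{cases}$$

### 3.2 Examples

Consider first-order arithmetic with an extra function symbol, and let $S_d$ consist of the recursive functions satisfying the $d$-th sentence. This scheme admits case distinctions, since totality and the Boolean connectives are expressible.

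The standard scheme of uniform learning is defined from a three-place acceptable numbering $\varphi$, see [18]. The number $d$ describes the *recursive core*
$$\mathcal R_d:=\{\varphi^d_i\mid i\in\mathbb N\}\cap\mathcal R .$$
We use this scheme everywhere except in Section 4.1. For $C\subseteq\mathcal R$, the set
$$\operatorname{Sing}(C):=\{d\mid \mathcal R_d=\{f\}\text{ for some }f\in C\}$$
is extensional. The following lemma is a routine index set calculation.

**Lemma 6** *The relation "$\tau_e\in\mathcal R_d$" is $\Sigma_3$. Moreover, let $A\subseteq\mathbb N^2$ be $\Sigma_3$.*

1. *There is a recursive $s$ with $\mathcal R_{s(z)}=\{\tau_e\mid(z,e)\in A\}\cap\mathcal R$ for all $z$.*
2. *There is a $d$ with $\mathcal R_d=\{\tau_e\mid(d,e)\in A\}\cap\mathcal R$.*

*In particular, the recursive cores are the classes with $\Sigma_3$ index sets, and the scheme of recursive cores admits case distinctions.*

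*Proof.* We have $\tau_e\in\mathcal R_d$ iff there is an $i$ such that, for all $x$, the values $\tau_e(x)$ and $\varphi^d_i(x)$ are defined and equal. This condition is $\Sigma_3$.

*ad (1).* Write $(z,e)\in A$ as $\exists w\forall x\exists y\,Q(z,e,w,x,y)$ with $Q$ recursive. Let $\varphi^{s(z)}_{\langle e,w\rangle}(x)$ equal $\tau_e(x)$ if $\exists y\,Q(z,e,w,x,y)$, and be undefined otherwise. This function is total iff $\tau_e$ is total and $w$ witnesses $(z,e)\in A$. In that case it equals $\tau_e$.

*ad (2).* By the recursion theorem, choose $d$ with $\varphi^d=\varphi^{s(d)}$.

For case distinctions, apply (1) to the $\Sigma_3$ relation "either $\tau_p$ is total and $\tau_e\in\mathcal R_a$, or $\tau_p$ is not total and $\tau_e\in\mathcal R_b$". $\square$

Thus a learner cannot find out, even in the limit, which of two classes is described. This alone does not make descriptions useless. Let $C_{\rm sd}:=\{f\in\mathcal R\mid\tau_{f(0)}=f\}$, and recall that $C_{\rm zero}\cup C_{\rm sd}\notin Ex$, see [3,4].

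**Example 7** *Let $\mathcal R_a=C_{\rm zero}$, $\mathcal R_b=C_{\rm sd}$, and $D:=\{\operatorname{cond}(p,a,b)\mid p\in\mathbb N\}$. Then $D\in UniEx$, although no limiting recursive procedure tells which class a given $d\in D$ describes.*

*Proof.* Such a procedure would decide totality in the limit, which is impossible.

Given $d\in D$, the meta-learner searches for the least $p$ with $d=\operatorname{cond}(p,a,b)$. Once $p$ is found, it treats an input $f[t]$ with stem $\alpha$ as follows. If $\tau_p(0),\dots,\tau_p(|\alpha|)$ all halt within $t$ steps, it returns a canonical program for $\alpha0^\infty$. Otherwise it returns $f(0)$.

If $\tau_p$ is total, this identifies $C_{\rm zero}$. Now suppose $\tau_p$ is not total and $f\in C_{\rm sd}$. If $f$ has infinitely many non-zero values, the output converges to $f(0)$. If not, the output converges and both possible conjectures are correct. $\square$

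The model in which $M_d$ must return $\varphi^d$-programs ($resUniEx$ in [18]) needs no separate treatment. This is shown by a slight extension of [18, Theorem 5(2)].

**Remark 8** *No extensional $D$ with $U(D)\ne\emptyset$ belongs to $resUniEx$.*

To see this, fix a meta-IIM $M$, some $a\in D$, and $f\in\mathcal R_a$. By the recursion theorem, choose $d$ such that $\varphi^d_{\langle i,j\rangle}(x)=\varphi^a_i(x)$ if $M_d(f[t])\neq\langle i,j\rangle$ for some $t\ge x$, and $\varphi^d_{\langle i,j\rangle}(x)$ is undefined otherwise. At most one of the infinitely many copies of $\varphi^a_i$ is truncated, so $\mathcal R_d=\mathcal R_a$ and $d\in D$. But if $M_d$ converges on $f$, its limit is a $\varphi^d$-program for a finite function.

## 4 Characteristic properties of learnable extensional sets

### 4.1 The size of a description

In this subsection, $(S_d)_{d\in\mathbb N}$ is any scheme admitting case distinctions, and $I\in\{Ex,Bc\}$. We first isolate a consequence of successful learning for which a witness can be found in the limit.

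**Definition 9** *Let $N$ be an IIM and $m\in\mathbb N$. The tuple $f[t]$ refutes $(N,m)$ iff, for some $j$ with $m\le j\le t$,*

- *there is a $y\le t$ such that $\tau_{N(f[j])}(y)$ halts within $t$ steps with a value other than $f(y)$, or*
- *$I=Ex$ and $N(f[j])\ne N(f[m])$.*

*$N$ is safe on $f$ iff there is an $m$ such that no $f[t]$ refutes $(N,m)$.*

Refutation is decidable and persists as $t$ grows. If $(N,m)$ is never refuted, neither is $(N,m')$ for $m'\ge m$. An IIM that $I$-learns $f$ is safe on $f$. The converse fails, because a safe IIM may conjecture proper subfunctions of $f$.

**Lemma 10** *Let $M$ be a meta-IIM and $(T_k)_{k\in\mathbb N}$ a recursive sequence of explicitly given finite sets. Effectively in these data, one can construct an IIM which $I$-learns each $f\in\mathcal R$ with the following properties:*

1. *for every $k$, there is an $x\in T_k$ such that $M_x$ $I$-learns $f$;*
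2. *for some $k$, all $M_x$ with $x\in T_k$ are safe on $f$.*

*Proof.* On input $f[t]$, find the least $\langle k,m\rangle$ such that $f[t]$ refutes none of the pairs $(M_x,m)$ with $x\in T_k$. The search ends, since any $m>t$ qualifies. Return the amalgam of $\{M_x(f[t])\mid x\in T_k\}$.

By (2), some $\langle k,m\rangle$ is never rejected. The least such pair is chosen for almost all $t$. For large $t$, all amalgamated programs then compute subfunctions of $f$, and by (1) one of them computes $f$. So the amalgam computes $f$. If $I=Ex$, the set of amalgamated programs is eventually constant, and hence so is the output. $\square$

The next lemma supplies the sets $T_k$. Its descriptions cover the classes $S_0,\dots,S_n$ in an order which depends on how $M$ behaves on these very descriptions.

**Lemma 11** *Let $M$ be a meta-IIM. From $n,b,e$ with $b\le n$ one can compute $x_0,\dots,x_n$ such that*

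1. *$(S_{x_0},\dots,S_{x_n})$ is a permutation of $(S_0,\dots,S_n)$;*
2. *if $\tau_e$ is total and some $M_{x_i}$ is not safe on $\tau_e$, then $S_{x_i}=S_b$ for the least such $i$.*

*Proof.* For $z\in\mathbb N$ and $i\le n$, consider the statement

> $\tau_z(i)$ is defined, and for each $m$ there is a $t$ such that $\tau_e[t]$ is defined and refutes $(M_{\tau_z(i)},m)$.

It is $\Pi_2$. So from $z,e,i$ we can compute a program $p_i$ which is total iff the statement holds.

Let $\pi_i$ be the permutation of $\{0,\dots,n\}$ which exchanges $i$ and $b$ and fixes everything else. For $j\le n$ put
$$h(n,b,e,z,j):=\operatorname{cond}\bigl(p_0,\pi_0(j),\operatorname{cond}(p_1,\pi_1(j),\dots\operatorname{cond}(p_n,\pi_n(j),j)\dots)\bigr).$$
This value is always defined. It describes $S_{\pi(j)}$, where $\pi=\pi_i$ for the least $i$ such that $\tau_{p_i}$ is total, and $\pi$ is the identity if there is no such $i$. Note that $\pi$ does not depend on $j$.

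By the recursion theorem, compute from $n,b,e$ a number $z$ with $\tau_z(j)=h(n,b,e,z,j)$ for all $j\le n$. Let $x_j:=\tau_z(j)$.

*ad (1).* We have $S_{x_j}=S_{\pi(j)}$ for all $j\le n$.

*ad (2).* If $\tau_e$ is total, then $\tau_{p_i}$ is total iff $M_{x_i}$ is not safe on $\tau_e$. For the least such $i$, we obtain $S_{x_i}=S_{\pi_i(i)}=S_b$. $\square$

**Theorem 12** *Let the description scheme admit case distinctions, let $D$ be extensional, and let $I\in\{Ex,Bc\}$. Then $D\in UniI$ iff there is a meta-IIM $L$ such that $L_n$ $I$-learns $U_n(D)$ for every $n$.*

Here $L_n$ is told neither which class contains the target nor which of the numbers $0,\dots,n$ belong to $D$. It receives only an arbitrary upper bound on some description of the class. If descriptions are strings numbered in order of length, this amounts to a bound on the length.

*Proof. Sufficiency.* For $d\in D$ we have $S_d\subseteq U_d(D)$, so $L$ witnesses $D\in UniI$.

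*Necessity.* Let $M$ witness $D\in UniI$, and fix $n$. For $b\le n$ and $e\in\mathbb N$, let $T_{b,e}=\{x_0,\dots,x_n\}$ be given by Lemma 11. Let $L_n$ be the IIM which Lemma 10 yields for an effective listing of these sets. The construction is effective in $n$.

Let $f\in U_n(D)$. Choose $a\in D$ with $a\le n$ and $f\in S_a$. By extensionality,
$$S_x=S_a\quad\text{implies that }M_x\ I\text{-learns }f. \tag{$*$}$$
We check the two properties in Lemma 10.

First, by Lemma 11(1), every $T_{b,e}$ contains an $x$ with $S_x=S_a$. By $(*)$, this $M_x$ $I$-learns $f$.

Second, let $e$ be a program for $f$ and consider $T_{a,e}$. Suppose some $M_x$ with $x\in T_{a,e}$ is not safe on $f$. By Lemma 11(2), there is such an $x$ with $S_x=S_a$. By $(*)$, this $M_x$ $I$-learns $f$ and is therefore safe on $f$, a contradiction.

Hence $L_n$ $I$-learns $f$. $\square$

**Corollary 13** *Under the assumptions of Theorem 12, if $D\in UniI$, then every finite union of classes described by $D$ belongs to $I$. If $D$ describes only finitely many classes, then $D\in UniI$ iff $U(D)\in I$.*

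*Proof.* Each such finite union is contained in some $U_n(D)$. Conversely, a learner for $U(D)$ is a meta-learner that ignores its description. $\square$

So the set in Example 7 becomes unlearnable when the remaining descriptions of its two classes are added.

**Remark 14** *Theorem 12 also holds for $Ex$-learning with at most $a$ anomalies, for each $a\in\mathbb N$, and with finitely many anomalies (see [5]).*

For this, first let $M$ patch each hypothesis with the observed values at all arguments where it has been seen to return a wrong value. Whenever $M_x$ was successful on $f$, it now converges to a program for a subfunction of $f$, without additional anomalies. It is thus safe in the sense for $I=Ex$. In Lemma 10 the final amalgam computes a subfunction of $f$ extending this one, so the anomaly bound is preserved. The rest of the proof is unchanged.

### 4.2 Effectively covered description sets

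We return to recursive cores. Under a mild effectivity assumption, even the size of a description is useless for $Ex$-learning.

**Definition 15** *A set $D$ is effectively covered iff there is a $\Sigma_3$ set $E\subseteq D$ with $U(E)=U(D)$.*

For instance, this holds if $D$ consists of all descriptions of the cores $\mathcal R_{d_0},\mathcal R_{d_1},\dots$, where the family $(d_i)_{i\in\mathbb N}$ is r.e. or limiting r.e.

**Theorem 16** *Let $D$ be extensional and effectively covered. Then $D\in UniEx$ iff $U(D)\in Ex$. Moreover, if $M$ witnesses $D\in UniEx$, there is a description $d$ of the empty class such that $M_d$ $Ex$-learns $U(D)$.*

*Proof.* Sufficiency is immediate. For necessity, let $M$ witness $D\in UniEx$, and let $E$ be as in Definition 15.

For total $\tau_e$, the oracle $\emptyset''$ decides whether $M_z$ $Ex$-learns $\tau_e$. It tests for convergence, finds the limit if there is one, and tests whether the limit is a program for $\tau_e$. Hence
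$$F:=\{(z,a,e)\mid a\in E,\ \tau_e\in\mathcal R_a,\ M_z\text{ does not }Ex\text{-learn }\tau_e\}$$
is r.e. in $\emptyset''$. Fix an enumeration of $F$ relative to this oracle. Let $a(z)$ be the second component of the first triple beginning with $z$, if there is one.

The relation "$a(z)$ is defined and $\tau_i\in\mathcal R_{a(z)}$" is $\Sigma_3$. By Lemma 6(2), there is a $d$ with
$$\mathcal R_d=\begin{cases}\mathcal R_{a(d)},&\text{if }a(d)\text{ is defined},\\ \emptyset,&\text{otherwise.}\end{cases}$$
Suppose $a(d)$ is defined. Then $d\in D$ by extensionality, but $M_d$ fails on a member of $\mathcal R_d$. This is impossible. So $a(d)$ is undefined, which means that $\mathcal R_d=\emptyset$ and that $M_d$ $Ex$-learns every member of $U(E)=U(D)$. $\square$

The only property of $Ex$ used here is that failure on a total function is a $\Sigma_3$ condition. The theorem therefore remains valid with a fixed bound on the number of mind changes, or with the requirement that all hypotheses be consistent or total.

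**Corollary 17** *Let $C\subseteq\mathcal R$ have a $\Sigma_3$ index set. Then $\operatorname{Sing}(C)\in UniEx$ iff $C\in Ex$.*

*Proof.* Take a recursive $s$ with $\mathcal R_{s(e)}=\{\tau_e\}\cap\mathcal R$. The set $\{s(e)\mid\tau_e\in C\}$ shows that $\operatorname{Sing}(C)$ is effectively covered. $\square$

The known result on singletons [11,18] is the case $C=\mathcal R$.

### 4.3 Cases in which the size helps

Both constructions below use a form of Kolmogorov complexity. The *leading function* of $d$ is the first total function in the list $\varphi^d_0,\varphi^d_1,\dots$, if there is one. For $f\in\mathcal R$, let $\kappa(f)$ be the least $d$ with leading function $f$. The following facts are immediate.

- **(K1)** If $\mathcal R_d=\{f\}$, then $\kappa(f)\le d$.
- **(K2)** The function $\kappa$ is one-one.
- **(K3)** The relation "$\tau_e\in\mathcal R$ and $\kappa(\tau_e)\le n$" is $\Sigma_3$.

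We first show that the size bound cannot be removed from Theorem 12, and that $\Sigma_3$ cannot be replaced by $\Pi_3$ in Corollary 17.

**Theorem 18** *There is a class $C\subseteq\mathcal R$ with a $\Pi_3$ index set such that $\operatorname{Sing}(C)\in UniEx$ and $C\notin Bc$.*

*Proof.* Let
$$C:=\{f\in\mathcal R\mid f=\varphi^c_k\text{ for some }c,k\le\kappa(f)\}.$$
For total $\tau_e$, the oracle $\emptyset''$ computes the least $n$ such that $\tau_e=\varphi^c_k$ for some $c,k\le n$. Then $\tau_e\notin C$ iff $\kappa(\tau_e)<n$. By (K3), the complement of the index set of $C$ is $\Sigma_3$.

For uniform learning we use the method of Freivalds and Wiehagen [7]. Given $d$ and $f[t]$, take programs for all $\varphi^c_k$ with $c,k\le d$. Discard those seen within $t$ steps to contradict $f[t]$, and return the amalgam of the others. The remaining set stabilises to the programs computing subfunctions of $f$. If $\mathcal R_d=\{f\}$ and $f\in C$, one of them computes $f$, by (K1). So $\operatorname{Sing}(C)\in UniEx$.

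Next, $C$ meets every one-one numbering $\varphi^c$ of total functions. Indeed, by (K2), one of $\varphi^c_0,\dots,\varphi^c_c$ has $\kappa$-value at least $c$ and hence lies in $C$. By Remark 2, it remains to show that each predictor $P$ fails on all members of some such numbering.

If $P$ is undefined on all extensions of some tuple $\beta$, take the functions $\beta k^\infty$, $k\in\mathbb N$. Otherwise, define the $k$-th function by starting with the tuple $(k)$ and repeating the following step: find an extension $\beta$ of the current tuple on which $P$ is defined, and append $P(\beta)+1$ to $\beta$. These functions are total and distinct, and $P$ errs infinitely often on each. $\square$

Failure of a $Bc$-learner is a $\Pi_3$ condition, so the proof of Theorem 16 does not apply to $Bc$. The statement itself is false for $Bc$.

**Theorem 19** *There is a recursive core $C$ such that $\operatorname{Sing}(C)\in UniBc$ and $C\notin Bc$.*

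*Proof.* Call a non-empty stem $\alpha$ *compressible* iff $\kappa(\alpha0^\infty)\le|\alpha|$. The idea is to diagonalise against all predictors without disturbing one fixed predictor for the compressible functions. An incompressible function is then handled by the size bound, which limits the length of its stem.

By (K3), there are uniformly r.e. sets $V_\alpha$ such that $V_\alpha$ is cofinite iff $\alpha$ is compressible. Let $V_{\alpha,u}$ be the part of $V_\alpha$ enumerated within $u$ steps.

*Definition of $C$.* For each $e$, let $\sigma_{e,0}:=(e,1)$. For $u\ge1$, write $\sigma=\sigma_{e,u-1}$ and proceed as follows.

- Look for $k,j\in\{1,\dots,u\}$ such that $\tau_e(\sigma k0^j)$ halts within $u$ steps and $j\notin V_{\sigma k,u}$.
- If there is such a pair, take the least one. Obtain $\sigma_{e,u}$ from $\sigma k0^j$ by appending $\tau_e(\sigma k0^j)+1$.
- Otherwise let $\sigma_{e,u}:=\sigma$.

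Every $\sigma_{e,u}$ ends in a non-zero entry. Let $g_e:=\bigcup_u\sigma_{e,u}$ and
$$C:=C_{\rm zero}\cup\{g_e\mid e\in\mathbb N,\ g_e\text{ is total}\}.$$
The functions $g_e$ are uniformly partial-recursive, so $C$ is a recursive core.

*The class $C$ is not in $Bc$.* Suppose $\tau_e$ predicts every member of $C$. Assume first that $\sigma_{e,u}=\sigma$ for all large $u$. By (K2), there is a $k\ge1$ such that $\sigma k$ is not compressible, so $V_{\sigma k}$ has an infinite complement. Since $\tau_e$ predicts $\sigma k0^\infty$, there is a $j\ge1$ outside $V_{\sigma k}$ with $\tau_e(\sigma k0^j)$ defined. Then $\sigma$ is extended at some later step, a contradiction.

Hence $g_e$ is total and belongs to $C$. But $\tau_e$ errs on $g_e$ at every extension step. This contradiction and Remark 2 give $C\notin Bc$.

*An auxiliary predictor.* Let $\beta=\alpha0^j$ have non-empty stem $\alpha$ and first entry $e$. To compute $P(\beta)$, search for the least $u$ such that

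- (a) $\beta$ is a proper initial segment of $\sigma_{e,u}$, or
- (b) $j\ge1$ and $j\in V_{\alpha,u}$.

If (a) holds for this $u$, return the entry of $\sigma_{e,u}$ following $\beta$. Otherwise return $0$.

First, $P$ predicts every total $g_e$. Let $\beta=\alpha0^j$ be an initial segment of $g_e$ of length at least $2$, with stem $\alpha$. Since (a) eventually holds, $P(\beta)$ is defined. Suppose this value is wrong, and let $u$ be the step at which the search ends. Then (a) fails at $u$, (b) holds at $u$, and $\beta$ is followed in $g_e$ by a non-zero entry.

Now $\beta$ ends in $0$, so this entry must be a diagonal value, appended at a step $u'$ which chose a pair $(k,j)$ with $\alpha=\sigma_{e,u'-1}k$. Since (a) fails at $u$, we have $u'>u$. The choice of the pair gives $j\notin V_{\alpha,u'}$, contradicting $j\in V_{\alpha,u}$.

Second, $P$ predicts $\alpha0^\infty$ whenever $\alpha$ is compressible. In this case $V_\alpha$ is cofinite, so $P(\alpha0^j)$ is defined for almost all $j$. A non-zero value requires that $\alpha0^j$ be followed in $g_e$ by a non-zero entry, where $e$ is the first entry of $\alpha$. This happens for at most one $j$.

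*The meta-learner.* Let $P_d(\beta):=0$ if the stem of $\beta$ has length at most $d$, and let $P_d(\beta):=P(\beta)$ otherwise. Suppose $\mathcal R_d=\{f\}$ and $f\in C$.

- If $f=g_e$, then $f$ has infinitely many non-zero values. So $P_d$ agrees with $P$ on almost all initial segments of $f$.
- If $f=\alpha0^\infty$ for a stem $\alpha$ with $|\alpha|\le d$, then $P_d(\alpha0^j)=0$ for all $j$.
- If $f=\alpha0^\infty$ for a stem $\alpha$ with $|\alpha|>d$, then $\alpha$ is compressible by (K1), and $P_d(\alpha0^j)=P(\alpha0^j)$ for all $j$.

In each case $P_d$ predicts $f$. By Remark 2, $\operatorname{Sing}(C)\in UniBc$. $\square$

## 5 Intrinsic complexity of extensional description sets

We recall the two reducibilities. A sequence is *admissible* for $f$ iff it converges to a program for $f$. A *recursive meta-operator* is a recursive operator acting on pairs of functions, see [18, Definition 12].

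**Definition 20** (Freivalds et al. [6], Zilles [18])

1. *Let $C_1,C_2\in Ex$. Then $C_1$ is $Ex$-reducible to $C_2$ iff there are recursive operators $\Theta,\Xi$ such that, for each $f\in C_1$, we have $\Theta(f)\in C_2$, and $\Xi$ maps all sequences admissible for $\Theta(f)$ to sequences admissible for $f$.*
2. *Let $D_1,D_2\in UniEx$. Then $D_1$ is $UniEx$-reducible to $D_2$ iff there are a recursive meta-operator $\Theta$ and a recursive operator $\Xi$ with the following property. If $\delta_1$ converges to $d_1\in D_1$, $f_1\in\mathcal R_{d_1}$, and $\Theta(\delta_1,f_1)=(\delta_2,f_2)$, then $\delta_2$ converges to some $d_2\in D_2$ with $f_2\in\mathcal R_{d_2}$, and $\Xi$ maps all sequences admissible for $f_2$ to sequences admissible for $f_1$.*

Both relations are transitive. A member of $Ex$ or $UniEx$ is *complete* iff every member of the same collection reduces to it. The class $C_{\rm zero}$ is $Ex$-complete [6], and $\{d\}$ is $UniEx$-complete if $\mathcal R_d=C_{\rm zero}$ [18, Example 17].

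**Theorem 21** *Let $D_1,D_2\in UniEx$ be extensional and effectively covered.*

1. *$D_1$ is $UniEx$-reducible to $D_2$ iff $U(D_1)$ is $Ex$-reducible to $U(D_2)$.*
2. *$D_1$ is $UniEx$-complete iff $U(D_1)$ is $Ex$-complete.*

*Proof.* We first construct, for $i\in\{1,2\}$, a recursive operator $\Lambda_i$ which maps each $f\in U(D_i)$ to a sequence converging to some $d\in D_i$ with $f\in\mathcal R_d$.

Let $E_i\subseteq D_i$ be as in Definition 15. Given $e$, search with oracle $\emptyset''$ for an $a\in E_i$ with $\tau_e\in\mathcal R_a$. By Lemma 6(1), there is a recursive $r_i$ such that $\mathcal R_{r_i(e)}=\mathcal R_a$ for the first such $a$ found, whenever the search succeeds. In that case $r_i(e)\in D_i$ by extensionality. By Theorem 16, there is an $Ex$-learner $N_i$ for $U(D_i)$. Now let $\Lambda_i(f)(t):=r_i(N_i(f[t]))$.

*ad (1).* Suppose $\Theta,\Xi$ reduce $D_1$ to $D_2$. Let $\Theta'(f)$ be the second component of $\Theta(\Lambda_1(f),f)$. Then $\Theta',\Xi$ reduce $U(D_1)$ to $U(D_2)$.

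Conversely, suppose $\Theta',\Xi$ reduce $U(D_1)$ to $U(D_2)$. Let $\Theta(\delta,f):=(\Lambda_2(\Theta'(f)),\Theta'(f))$. Then $\Theta,\Xi$ reduce $D_1$ to $D_2$.

*ad (2).* The set $D_0:=\{d\mid\mathcal R_d=C_{\rm zero}\}$ is extensional, effectively covered, and in $UniEx$. It has a complete subset, so it is complete. Hence $D_1$ is complete iff $D_0$ reduces to $D_1$. By (1), this holds iff $C_{\rm zero}$ reduces to $U(D_1)$, that is, iff $U(D_1)$ is $Ex$-complete. $\square$

If $D$ is effectively covered, then $U(D)$ is a recursive core by Lemma 6. Conversely, each core $C$ equals $U(\{d\mid\mathcal R_d=C\})$. So $D\mapsto U(D)$ induces an isomorphism between the degrees of the sets in Theorem 21 and the $Ex$-degrees of the $Ex$-learnable cores. By the characterisation of Jain et al. [10], such a set $D$ is complete iff $U(D)$ contains a non-empty r.e. class without isolated points.

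Zilles [18, Theorem 28] splits each $Ex$-complete class $C$ into singletons and chooses their descriptions so that the resulting problem is not complete. This decrease is due entirely to the choice of descriptions. For every $C\in Ex$, the operator $\Lambda$ above exists for $\operatorname{Sing}(C)$: take $r(e)$ to be a description of $\{\tau_e\}\cap\mathcal R$. The proof of Theorem 21 then shows that $\operatorname{Sing}(C)$ is $UniEx$-complete whenever $C$ is $Ex$-complete.

## 6 Summary

A meta-learner that has to accept all descriptions of a class can use nothing of a description except a bound on its size. This holds for $Ex$- and $Bc$-learning in every scheme admitting case distinctions. For recursive cores, the following table shows when uniform learnability of an extensional set forces learnability of the union.

| Family of classes | $Ex$ | $Bc$ |
|---|---|---|
| finite | yes (Corollary 13) | yes (Corollary 13) |
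| effectively covered | yes (Theorem 16) | no (Theorem 19) |
| arbitrary | no (Theorem 18) | no (Theorem 18) |

For effectively covered families, the union also determines the intrinsic complexity of uniform $Ex$-learning. For such families, uniform $Ex$-learning can improve on ordinary $Ex$-learning only by restricting which descriptions of a class may occur.

We leave open whether Theorem 12 holds for $Bc$-learning with a fixed positive number of anomalies. In that case the errors of the amalgamated programs in Lemma 10 may add up.
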